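# The bias of moment approximations to the volume of a semi-algebraic set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite hierarchy of Henrion, Lasserre and Savorgnan approximates the Lebesgue measure on a basic semi-algebraic set $\mathbf K$ by maximizing the integral of a polynomial $p$. The volume is estimated by the mass of the maximizer. We determine how this estimate depends on $p$. Suppose that the constraints are regular and that $p$ vanishes to order $k\not\equiv3 \pmod 4$ on $\partial\mathbf K$. Then the leading error at step $d$ is $\pi(\frac12-\alpha_k)/d$ times a weighted perimeter, where $\alpha_k$ minimizes the Bernoulli polynomial of degree $k+1$ on $[0,1]$. The same law governs every moment. The estimate is too large for $k=0$ and too small for $k=2$, and the leading term vanishes for $k\equiv1\pmod 4$.

**Key words.** Volume; moment problem; semidefinite programming; superconvergence; extremal majorants

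**AMS subject classifications.** 14P10, 41A44, 65D32, 90C22

## 1. Introduction

Let
$$\mathbf K=\{x\in\mathbb R^n: g_j(x)\ge0,\ j=1,\dots,m\}$$
be contained in a box or a ball $\mathbf B$. Henrion, Lasserre and Savorgnan [6] associate a hierarchy of semidefinite programs $\mathrm Q_d$ with any polynomial $p$ that is positive almost everywhere on $\mathbf K$. The optimal solutions $L_d$ converge to the Lebesgue measure on $\mathbf K$ for every such $p$. In particular $L_d(1)\to\operatorname{vol}(\mathbf K)$.

The speed, however, depends on $p$. For an interval, [6, §4.1] reports a far better estimate with $p=g_1$ than with $p\equiv1$. The partial explanation offered there is that the dual program then approximates a continuous function. This concerns the optimal value $L_d(p)$, whereas the quantity of interest is $L_d(1)$, which is not being optimized. It would also suggest that $p=g_1^2$ is better still.

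We therefore ask: *what systematic error does the choice of $p$ put into the volume, and which choices remove it?*

**Background.** The available rates for this hierarchy concern optimal values. For $p\equiv1$, Korda and Henrion [7] obtained $O(1/\log\log d)$. Schlosser, Tacchi and Lazarev [12] obtained $O(d^{-1/(6n\text{Ł})})$, where Ł is a Łojasiewicz exponent. For sublevel sets of quasi-homogeneous polynomials, Henrion and Lasserre [5] obtain the rate $O(1/d)$ and a geometric rate, using a reduction to one variable and Stokes identities. Adding Stokes constraints [8, 14] is a different way to accelerate the method, because it changes the feasible set.

For optimizers, Gamertsfelder and Mourrain [4] prove convergence in general moment problems, with rates for the feasible sets. Schlosser [11] gives rates in polynomial optimization. I know of no earlier asymptotic formula for the optimizers of $\mathrm Q_d$, and of no proof of the acceleration seen in [6].

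The one-variable tools used below are Beurling's majorant (see Vaaler [15]) and Littmann's majorants of truncated powers [9]. The link between these majorants and Bernoulli polynomials is due to Littmann.

**Contribution.** Put $g=g_1\cdots g_m$, and let $p=wg^k$ with $w>0$ on $\mathbf K$. Let $b_k$ be the $k$-th Bernoulli polynomial, let $\alpha_k$ be the largest minimizer of $b_{k+1}$ on $[0,1]$, and let $\beta_k=\frac12-\alpha_k$.

(a) Suppose that $k\not\equiv 3\pmod 4$. Under a regularity assumption that covers smooth sets and simple polytopes, we prove that
$$L_d(f)=\int_{\mathbf K}f\,dx+\frac{\pi\beta_k}{d}\int_{\partial\mathbf K}f\,d\sigma+O(d^{-1-\eta}) \tag{1.1}$$
for every optimal solution and every polynomial $f$. The positive measure $\sigma$ and the exponent $\eta>0$ are explicit. The first coefficients are:

| $k$ | 0 | 1 | 2 | 4 | 5 |
|---|---|---|---|---|---|
| $\beta_k$ | $1/2$ | $0$ | $-1/(2\sqrt3)$ | $0.2596\ldots$ | $0$ |

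Thus $p=g$ is superconvergent. The choice $p=g^2$ has a more accurate optimal value, but it underestimates the volume by a positive multiple of $1/d$.

(b) For an interval and $p=g$, we improve the error to $O(d^{-2+\delta})$ for every $\delta>0$. We also show that no locally uniform bound $o(d^{-2})$ is possible.

Informally, $L_d$ acts near $\partial\mathbf K$ like a rectangle rule whose nodes lie on layers at distances $\pi(\alpha_k+i)/d$ from the boundary, $i=0,1,\dots$. The objective selects the offset $\alpha_k$, and $p=g$ selects the midpoint rule.

## 2. Notation, definitions and preliminary results

Let $\mathbf B=\prod_l\mathbf B_l$ be a product of closed Euclidean unit balls $\mathbf B_l\subset\mathbb R^{n_l}$. This includes the ball and the box $[-1,1]^n$. Write $\mu(u)=\int_{\mathbf B}u\,dx$, without normalization. Norms of functions are taken on $\mathbf B$.

With $z^{(l)}$ the $l$-th block of $z$, define at $x\in\mathbf B$
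$$Q_l(z,z')=z^{(l)}\!\cdot z'^{(l)}-(x^{(l)}\!\cdot z^{(l)})(x^{(l)}\!\cdot z'^{(l)}),\qquad \|z\|_x=\sum_lQ_l(z,z)^{1/2}.$$
Norms of this kind occur in Bernstein inequalities [1]. If $\mathbf n$ is the unit normal to $\partial\mathbf K$, set
$$d\sigma=\|\mathbf n(x)\|_x\,d\mathcal H^{n-1}.$$

**Assumption 2.1.** The set $\mathbf K$ is nonempty and lies in the interior of $\mathbf B$. At each point of $\mathbf K$, the gradients of those $g_j$ that vanish there are linearly independent.

This assumption holds throughout. The faces of $\mathbf K$ are the sets $F_j=\mathbf K\cap\{g_j=0\}$.

**The relaxation.** For a linear form $L$ on $\mathbb R[x]_{2d}$, let $L^c=\mu-L$. Put $e_j=\lceil(\deg g_j)/2\rceil$ and $e=\max_je_j$. The program of [6] is
$$\mathrm Q_d:\quad\max L(p)\quad\text{s.t.}\quad L(q^2)\ge0,\ \ L^c(q^2)\ge0\ \ (\deg q\le d),\qquad L(g_jq^2)\ge0\ \ (\deg q\le d-e_j).$$

The order $d$ is always large. The letters $C,c$ denote positive constants independent of $d$ and $L$. A quantity is *negligible*, written $O(d^{-\infty})$, if it is $O(d^{-M})$ for every $M$, uniformly over feasible $L$.

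### 2.1. Feasible solutions acting on smooth functions

Let $\Pi_N$ be the orthogonal projection of $L^2(\mathbf B)$ onto the polynomials of degree at most $N$. We use two facts about the orthogonal polynomials of degree $i$ on $\mathbf B_l$.

- **(P1)** They are eigenfunctions, with eigenvalue $-i(i+n_l)$, of $D_l=\operatorname{div}_l(I-x^{(l)}x^{(l)T})\nabla_l$. This operator is symmetric on $C^\infty(\mathbf B)$. See [3, §5.2].
- **(P2)** Their reproducing kernel is a dimensional constant times $(i+n_l/2)\int_{|z|=1}C_i^{n_l/2}(x\cdot z)\,C_i^{n_l/2}(x'\cdot z)\,dz$, where $C_i^{n_l/2}$ is the Gegenbauer polynomial. See [10] and [16, Prop. 3.1].

In particular, $\|\Pi_Nu\|_\infty\le N^C\|u\|_2$. Extend $L$ to $L^2(\mathbf B)$ by $L(u)=L(\Pi_{2d}u)$, keep $L^c=\mu-L$, and put
$$E(u)=L(u)-\int_{\mathbf K}u\,dx .$$

A complex function $u=u_d$ is *resolved* if $\|u\|_\infty\le d^C$ and $\|u-\Pi_{d-e}u\|_2$ is negligible.

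For $r=r_d\le1$, let $\mathcal A(r)$ be the algebra of smooth functions $a=a_d$ on $\mathbf B$ such that $|\partial^\gamma a|\le C_\gamma d^Cr^{-|\gamma|}$, with $C$ independent of $\gamma$. We often use the following consequence of the chain rule. If $a\in\mathcal A(r)$, and if $d^{-C}\le v\le d^C$ and $|\partial^\gamma v|\le C_\gamma v\,r^{-|\gamma|}$ on $\operatorname{supp}a$, then $av^{\pm1/2}\in\mathcal A(r)$.

**Lemma 2.2.** *Let $L$ be feasible for $\mathrm Q_d$.*

(a) *$|L(u)|\le d^C\|u\|_2$ for all $u$.*

(b) *If $u$ is resolved, then $L(|u|^2)$, $L^c(|u|^2)$ and $L(g_j|u|^2)$ are at least $-O(d^{-\infty})$.*

(c) *If $u,v$ are real and resolved, then up to negligible terms*
$$|L(uv)|\le|L(u^2)|^{1/2}\|v\|_2\le\|u\|_2\|v\|_2 .$$

(d) *For $0<\delta<1$, every element of $\mathcal A(d^{\delta-1})$ is resolved.*

*Proof.* The Cauchy–Schwarz inequality gives $|L(qq')|\le L(q^2)^{1/2}\|q'\|_2\le\|q\|_2\|q'\|_2$ for $q,q'\in\mathbb R[x]_d$.

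Expand the Gegenbauer polynomials in (P2) in Chebyshev polynomials $T_i$. This writes $\Pi_{2d}u$ as a superposition, of total weight at most $d^C\|u\|_2$, of products $\prod_lT_{i_l}(z_l\cdot x^{(l)})$ with $|z_l|=1$ and $\sum i_l\le2d$. Apply $T_{a+b}=2T_aT_b-T_{|a-b|}$ to the factor, if any, at which the partial sums of the $i_l$ pass $d$. The product becomes $2q_1q_2-q_3q_4$, where each $q_i\in\mathbb R[x]_d$ is bounded by $1$ on $\mathbf B$. This proves (a).

By (a), replacing $u,v$ with $\Pi_{d-e}u,\Pi_{d-e}v$ changes the quantities in (b) and (c) negligibly. Both statements then follow from the constraints.

For (d), we have $\|(\sum_l D_l)^Ma\|_2\le C_Md^{C+2M(1-\delta)}$. On total degrees above $d-e$, the eigenvalues of $-\sum_l D_l$ are at least $cd^2$. ∎

### 2.2. Extremal functions on the line

Let $\mathcal P$ be the set of real entire functions of exponential type at most $2\pi$ with polynomial growth on $\mathbb R$. Let $\bar b_N$ be the periodic Bernoulli function. The Euler–Maclaurin formula reads
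$$\sum_{i\ge0}F(\alpha+i)-\int_0^\infty\! F=-\sum_{i=1}^N\frac{b_i(\alpha)}{i!}F^{(i-1)}(0)-\int_0^\infty\frac{\bar b_N(\alpha-s)}{N!}F^{(N)}(s)\,ds. \tag{2.1}$$
It holds for $\alpha\in[0,1]$ whenever $F$ is smooth and $F$ and its derivatives are $O(s^{-2})$ at infinity.

We recall some classical properties of Bernoulli polynomials:

- $\alpha_0=0$, and $\alpha_k\in(0,1)\setminus\{\frac12\}$ for even $k\ge2$;
- $\alpha_k=\frac12$ for $k\equiv1\pmod 4$;
- $\alpha_k=1$ for $k\equiv3\pmod4$, in which case $0$ is also a minimizer;
- for $k\ge1$, the point $\alpha_k$ is a simple zero of $b_k$.

Write $\alpha=\alpha_k$ and $c_k=-b_{k+1}(\alpha)/(k+1)$, and define
$$H_k(t)=\frac{\sin^2\pi(t-\alpha)}{\pi^2}\;t^k\Big(\sum_{i\ge0}\frac1{(t-\alpha-i)^2}+\sum_{i=0}^k\frac{b_i(\alpha)}{t^{i+1}}\Big).$$
All singularities are removable, and $H_k\in\mathcal P$. These are the majorants of Beurling and Littmann [9, 15]. We repeat the Euler–Maclaurin derivation because we need a lower bound for the excess. By convention $t_+^0=1_{t\ge0}$.

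**Lemma 2.3.** *For $t\neq0$,*
$$H_k(t)-t_+^k=\sin^2\pi(t-\alpha)\,R_k(t),\qquad 0<R_k(t)\le Ct^{-2}.$$
*If $k\ge1$, then $R_k(t)\ge c/(1+t^2)$. Moreover, $\int_{\mathbb R}(H_k-t_+^k)\,dt=c_k$.*

*Proof.* For $t<0$, apply (2.1) with $N=k+1$ to $F(s)=(s+|t|)^{-2}$. For $t>0$, first use $\pi^2/\sin^2\pi z=\sum_{i\in\mathbb Z}(z-i)^{-2}$. Then apply (2.1) to the same $F$ with $1-\alpha$ in place of $\alpha$, and use $b_i(1-\alpha)=(-1)^ib_i(\alpha)$. In both cases
$$\pi^2R_k(t)=(k+2)\,|t|^k\int_0^\infty\frac{\bar b_{k+1}(\alpha+s\operatorname{sgn}t)-b_{k+1}(\alpha)}{(s+|t|)^{k+3}}\,ds .$$
The numerator is bounded, periodic and nonnegative, with positive mean. Hence $0<R_k\le Ct^{-2}$, and $t^2R_k$ has a positive limit at $\pm\infty$. If $k\ge1$, the definition of $H_k$ shows that $\pi^2R_k(t)\to b_{k-1}(\alpha)\ne0$ as $t\to0$. The lower bound follows.

Let $\Phi=H_k-t_+^k$, and take Fourier transforms with kernel $e^{-2\pi\mathrm i\xi t}$. The transform of $H_k$ is supported in $[-1,1]$, and $\hat\Phi$ is continuous. So $\hat\Phi(\xi)=-k!\,(2\pi\mathrm i\xi)^{-k-1}$ for $|\xi|\ge1$. Comparing Fourier coefficients gives
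$$\sum_{i\in\mathbb Z}\Phi(t+i)=\int\Phi+\frac{\bar b_{k+1}(t)}{k+1}\qquad(t\notin\mathbb Z).$$
The left side tends to $0$ as $t\downarrow\alpha$. ∎

The next lemma allows the objective to control the mass. Put $G(t)=H_0(t-\alpha)$, so that
$$G\ge0,\qquad G-1_{t\ge0}=O\big((1+t^2)^{-1}\big),\qquad \int_{\mathbb R}(G-1_{t\ge0})\,dt=\tfrac12-\alpha=\beta_k. \tag{2.2}$$
For $k\ge1$ let
$$U(t)=\frac{\sin\pi(t-\alpha)}{\pi(t-\alpha)},\qquad V(t)=\frac{2\sin\pi(t-\alpha)}{\pi(t-\alpha+2)},$$
and for $k=0$ let $U=V=0$. Set $Z=G-1-UV$.

**Lemma 2.4.** *For $C$ large, $G\le CH_k$ on $\mathbb R$, and*
$$V^2\le C(H_k-t^k),\qquad Z\le C(H_k-t^k)\qquad\text{on }[0,\infty).$$
*If $k\not\equiv3\pmod4$, then also $-Z\le C(H_k-t^k)$ on $[0,\infty)$.*

*Proof.* The case $k=0$ is immediate, so let $k\ge1$. For $t\le\alpha/2$, Lemma 2.3 gives $G\le C\sin^2\pi(t-\alpha)/(1+t^2)\le C'H_k$. For $t\ge\alpha/2$, the function $G$ is bounded and $H_k\ge(\alpha/2)^k$. The bound on $V^2$ follows directly from Lemma 2.3.

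Both $G-1$ and $UV$ equal $t-\alpha+O((t-\alpha)^2)$ near $\alpha$. Both vanish to second order at $\alpha+1,\alpha+2,\dots$. Thus $Z/\sin^2\pi(t-\alpha)$ is continuous on $(0,\infty)$, and it is $O(t^{-2})$ at infinity. If $\alpha<1$, it is bounded near $0$. If $\alpha=1$, it is bounded above near $0$, because $Z(0)=-1$. Now apply the lower bound on $R_k$. ∎

## 3. Main result

We first transfer the inequalities of §2.2 to a layer around $\partial\mathbf K$, with almost no loss of degree. They give an upper bound for $L(p)$, which we match with an explicit feasible solution. An optimal solution therefore has little slack in these inequalities, and this determines its moments.

In §§3.1–3.3, $w$ may be any fixed smooth function on $\mathbf B$ that is positive on $\mathbf K$.

### 3.1. The boundary layer

We speak of the *round case* when $\mathbf B$ is a ball and $m=1$, and of the *general case* otherwise. Let $r$ be a small constant in the round case, and let $r=d^{-1/2}$ in the general case. Fix a small $\delta>0$ and put
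$$\tau=d^{\delta-1},\qquad\varepsilon=\tau/r,\qquad\rho=\varepsilon^{1/(k+1)},\qquad\lambda_\pm=(1\pm\varepsilon)\,d/\pi .$$
We write $\tilde O(Y)$ for $O(d^{C'\delta}Y)$, where $C'$ depends only on $k$.

**Cutoffs.** Choose $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $\sqrt\varphi$ and $\sqrt{1-\varphi}$ smooth. Let $u_j=\prod_{i\ne j}g_i$. Put $\theta_j=\varphi(u_j/\rho)$ where all $g_i$ with $i\ne j$ are positive, and $\theta_j=0$ elsewhere. Define
$$\chi_j=\theta_j\,\big(1-\varphi(|g_j|/r)\big)\quad(1\le j\le m),\qquad\chi_0=1-\sum_{j=1}^m\chi_j .$$
Below, the index $j$ always runs from $1$ to $m$.

We have $\sqrt{\chi_j}\in\mathcal A(r)$. The support of $\chi_j$ lies close to $F_j$ and has volume $O(r)$. These supports are disjoint: if $m>1$, then $r=o(\rho)$, and $g_i\ge c\rho$ on $\operatorname{supp}\chi_j$ for $i\ne j$. Therefore
$$\chi_0=\prod_j\big(1-\theta_j+\theta_j\varphi(|g_j|/r)\big),$$
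which is a sum of squares of real elements of $\mathcal A(r)$.

**Normal coordinates.** In the round case, let $S_1$ be the signed distance to $\partial\mathbf K$, positive inside, for the Riemannian metric whose dual norm is $\|\cdot\|_x$. Near $\partial\mathbf K$ we have $\|\nabla S_1\|_x=1$ and $S_1=g_1/N_1$, with $N_1$ smooth and positive.

In the general case, put
$$N_j=\sum_l\big(Q_l(\nabla g_j,\nabla g_j)+r^2\big)^{1/2},\qquad S_j=g_j/N_j .$$
Near $F_j$, each $Q_l$ is uniformly positive definite on its block. Hence $N_j=\|\nabla g_j\|_x+O(r)\ge c$ and $|\partial^\gamma N_j|\le C_\gamma r^{1-|\gamma|}$ for $|\gamma|\ge1$. Where also $g_j=O(r)$, Leibniz's rule gives
$$\|\nabla S_j\|_x=1+O(r),\qquad|\partial^\gamma S_j|\le C_\gamma r^{2-|\gamma|}\quad(|\gamma|\ge2). \tag{3.1}$$

In both cases, on $\operatorname{supp}\chi_j$ the set $\mathbf K$ is given by $S_j\ge0$, and
$$p=w_jS_j^k,\qquad w_j=w\,u_j^kN_j^k\ge c\rho^k .$$
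In the round case, $w_1\ge c$.

**Lemma 3.1.** *Let $a\in\mathcal A(r)$ be supported in $\operatorname{supp}\chi_j$. The following hold uniformly in $\xi\in\mathbb R$.*

(a) *If $|\xi|\le\pi\lambda_-$, then $ae^{\mathrm i\xi S_j}$ is resolved.*

(b) *If $|\xi|\ge2\pi\lambda_+$, then $\|\Pi_{2d}(ae^{\mathrm i\xi S_j})\|_2$ is negligible.*

*Proof.* Write $S=S_j$, and consider first the general case. A partition of unity with $O(r^{-n})$ terms reduces us to an $a$ supported within distance $O(r)$ of a point $x_0\in\operatorname{supp}\chi_j$. Let $\omega_l$ be the value of $Q_l(\nabla S,\nabla S)^{1/2}$ at $x_0$, so that $\sum_l\omega_l=1+O(r)$. Put $\kappa=|\xi|r+1/r$. We compute
$$e^{-\mathrm i\xi S}(D_l+\xi^2\omega_l^2)(ae^{\mathrm i\xi S})=\xi^2\big(\omega_l^2-Q_l(\nabla S,\nabla S)\big)a+2\mathrm i\xi\,Q_l(\nabla S,\nabla a)+\mathrm i\xi(D_lS)a+D_la .$$
Regard the right side as a differential operator in $r\nabla$ applied to $a$. By (3.1), the coefficients of its four terms are respectively
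$$O\big(\xi^2r(\omega_l+r)\big),\qquad O\big(|\xi|(\omega_l+r)/r\big),\qquad O(|\xi|),\qquad O(r^{-2}).$$
The same bounds hold for all their $r\nabla$-derivatives. Each bound is $O(\kappa(|\xi|\omega_l+\kappa))$. Iterating,
$$\|(D_l+\xi^2\omega_l^2)^M(ae^{\mathrm i\xi S})\|_2\le C_Md^C\big(\kappa(|\xi|\omega_l+\kappa)\big)^M. \tag{3.2}$$
In the round case, take $\omega_1=1$. The first term then vanishes identically, and (3.2) holds with $\kappa=1$ and no partition.

Let $\Delta/\kappa$ be large, and consider a multidegree $(i_l)$ with $\big|\sum i_l-|\xi|\big|\ge\Delta$. For some $l$ we have $\big|\sqrt{i_l(i_l+n_l)}-|\xi|\omega_l\big|\ge c\Delta$. For this $l$,
$$|i_l(i_l+n_l)-\xi^2\omega_l^2|\ge c'\Delta\,(|\xi|\omega_l+\kappa).$$
By (P1) and (3.2), the projection of $ae^{\mathrm i\xi S}$ onto all such multidegrees has norm at most $C_Md^C(\kappa/\Delta)^M$. Take $\Delta=\varepsilon d-e$ for (a), and $\Delta=|\xi|-2d$ for (b). In both cases $\kappa/\Delta=O(d^{-\delta})$. ∎

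From now on, when a function of $t$ is multiplied by a function supported in $\operatorname{supp}\chi_j$, it is evaluated at $t=\lambda_-S_j(x)$ unless another argument is shown.

**Lemma 3.2.** *Let $a$ be real and as in Lemma 3.1. Let $L$ be feasible, and let $F\in\mathcal P$.*

(a) *If $A$ is entire of type at most $\pi$, with polynomial growth on $\mathbb R$, then $aA$ is resolved.*

(b) *If $F\ge0$ on $\mathbb R$, then $L^c(a^2F)\ge-O(d^{-\infty})$.*

(c) *If $F\ge0$ on $[0,\infty)$ and $F$ has finitely many negative zeros, then $L(a^2F)\ge-O(d^{-\infty})$.*

*Proof.* Subtracting a Taylor polynomial $P$ gives $A=P+t^NA_1$ with $A_1\in L^2(\mathbb R)$. By the Paley–Wiener theorem, $A_1$ is an integrable superposition of the functions $e^{\mathrm i\xi t}$ with $|\xi|\le\pi$. Since $aP$ and $at^N$ lie in $\mathcal A(r)$, Lemma 3.1(a) proves (a).

By Akhiezer's factorization theorem [2, §7.5], a function in $\mathcal P$ that is nonnegative on $\mathbb R$ equals $|A|^2$ there, with $A$ as in (a). So (b) follows from Lemma 2.2(b).

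For (c), divide out the zeros of $F$ in $(-\infty,0]$. The quotient is nonnegative on $\mathbb R$. Hence $F=P|A|^2$, where the polynomial $P$ has nonnegative coefficients. Since $t=\lambda_-g_j/N_j$, each term $a^2t^i|A|^2$ has the form $|u|^2$ or $g_j|u|^2$ with $u$ resolved. Apply Lemma 2.2(b) again. ∎

Put
$$\sigma_j(v)=\int_{F_j}\theta_j\,v\,\frac{N_j}{|\nabla g_j|}\,d\mathcal H^{n-1}.$$
By Assumption 2.1, the active constraints can be completed to local coordinates. In these coordinates one sees that $F_j\cap\{u_j\le2\rho\}$ has area $O(\rho\log^nd)$. Thus, for bounded $v$,
$$\sum_j\sigma_j(v)=\int_{\partial\mathbf K}v\,d\sigma+\tilde O(\rho). \tag{3.3}$$
In the round case there is no remainder.

**Lemma 3.3.** *Suppose that $|\partial^\gamma v|\le C_\gamma r^{-|\gamma|}$ on $\operatorname{supp}\chi_j$. The image of $\chi_jv\,dx$ under $S_j$ has a smooth density $W$, supported in $[-Cr,Cr]$, with $|W^{(i)}|\le C_ir^{-i}$ and $W(0)=\sigma_j(v)$. If $\Phi(t)=O((1+t^2)^{-1})$, then*
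$$\mu(\chi_jv\,\Phi)=\frac\pi d\Big(\sigma_j(v)\int_{\mathbb R}\Phi+O(\varepsilon)\Big).$$

*Proof.* The coarea formula gives $W(0)$. The derivative $W'$ is the image density of $\operatorname{div}(\chi_jv\nabla S_j/|\nabla S_j|^2)$. Iterating, and using that the support has volume $O(r)$, we get
$$\sup|W^{(i)}|\le\int|W^{(i+1)}|\le C_ir^{-i}.$$
Finally, $\mu(\chi_jv\Phi)=\lambda_-^{-1}\int\Phi(t)W(t/\lambda_-)\,dt$. Replacing $W(t/\lambda_-)$ by $W(0)$ changes the integral by $O((\log d)/(dr))=O(\varepsilon)$. ∎

### 3.2. The interior, the exterior and the corners

**Lemma 3.4.** *There is a function $\psi$ such that, for every feasible $L$ and every fixed smooth $f>0$ on $\mathbf B$,*
$$E(\chi_0p)=-L^c(\psi p)+\tilde O(\varepsilon d^{-k-1}),\qquad E(\chi_0f)=-L^c(\psi f)+\tilde O(\rho/d).$$
*Moreover, up to negligible terms,*
$$0\le L^c(\psi f)\le C(\rho\tau)^{-k}L^c(\psi p). \tag{3.4}$$
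*In the round case, both remainders are negligible and the factor $(\rho\tau)^{-k}$ may be omitted.*

*Proof.* Put
$$I=\varphi\Big(\frac g{\rho\tau}\Big)\prod_j\varphi\Big(\frac{g_j}\tau\Big),\qquad J=\prod_j\Big(1-\varphi\Big(-\frac{g_j}\tau\Big)\Big).$$
Since $IJ=I$, we have $\chi_0=\psi+\psi'+\psi''$, where
$$\psi=\chi_0I,\qquad\psi'=\chi_0(1-J),\qquad\psi''=\chi_0J(1-I).$$
Telescoping $1-I$ and $1-J$ shows that each of these is a sum of boundedly many squares $a^2$, with $a\in\mathcal A(\tau)$ real.

*Interior.* The function $\psi$ is supported in $\mathbf K$, so $E(\psi v)=-L^c(\psi v)$ for every $v$. On its support, $p\ge c(\rho\tau)^k$ and $|\partial^\gamma p|\le C_\gamma p\,\tau^{-|\gamma|}$. For large $C$, Lemma 2.2 therefore applies to $a\sqrt f$ and to $a(C(\rho\tau)^{-k}p-f)^{1/2}$. This gives (3.4).

*Exterior.* Each $a$ occurring in $\psi'$ is supported in some set $\{g_j\le-\tau\}$. There $a^2=-g_j\,(a/\sqrt{-g_j})^2$. Lemma 2.2(b) then bounds $L(a^2)$ from both sides, so it is negligible. By Lemma 2.2(c), $E(\psi'v)$ is negligible for every fixed smooth $v$.

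*Corners.* Suppose that $\psi''(x)\ne0$. Then all $g_j(x)>-2\tau$, and we claim that $|g(x)|\le C\rho\tau$. If all $g_j\ge2\tau$, this follows from $I<1$. Otherwise $|g_j|<2\tau$ for some $j$, and $\theta_j<1$ because $\chi_0\neq0$. Then either $0<u_j<2\rho$, or another $g_i$ lies in $(-2\tau,0]$. The claim holds in both cases.

In the local coordinates given by Assumption 2.1, it follows that $\mu(\psi'')=O(\rho\tau\log^nd)$. Lemma 2.2(c), applied to $a$ and $av$, gives
$$|E(\psi''v)|\le2\mu(\psi'')\sup_{\operatorname{supp}\psi''}|v|+O(d^{-\infty}).$$
Take $v=p$ and $v=f$, and recall that $\rho^{k+1}=\varepsilon$.

In the round case, $\chi_0$ vanishes where $|g|\le r$. Hence $\psi''=0$, and $p\ge c$ on $\operatorname{supp}\psi$. ∎

### 3.3. The optimal value

Write $H=H_k$. For feasible $L$, define the slacks
$$s_0=L^c(\psi p),\qquad s_j=L\big(\chi_jw_j(H-t^k)\big),\qquad s_j'=L^c(\chi_jw_jH).$$
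By Lemmas 3.2 and 3.4, they are all at least $-O(d^{-\infty})$. Here $H-t^k$ has finitely many negative zeros because $H\to0$ at $-\infty$. Put
$$\Lambda_d=c_k(\pi/d)^{k+1}\sum_j\sigma_j(w_j).$$

**Proposition 3.5.** *We have*
$$\max\mathrm Q_d-\int_{\mathbf K}p\,dx=\Lambda_d+\tilde O(\varepsilon d^{-k-1})=c_k\Big(\frac\pi d\Big)^{k+1}\Big(\int_{\partial\mathbf K}w\,\|\nabla g\|_x^k\,d\sigma+o(1)\Big). \tag{3.5}$$
*For every optimal solution,*
$$s_0=\tilde O(\varepsilon d^{-k-1}),\qquad s_j=\tilde O(\varepsilon/d),\qquad s_j'=\tilde O(\varepsilon/d). \tag{3.6}$$

*Proof.* Since $L+L^c=\mu$,
$$\lambda_-^kE(\chi_jp)=\mu\big(\chi_jw_j(H-t_+^k)\big)-s_j-s_j'.$$
Lemmas 2.3, 3.3 and 3.4 now give, for every feasible $L$,
$$E(p)=\Lambda_d-s_0-\lambda_-^{-k}\sum_j(s_j+s_j')+\tilde O(\varepsilon d^{-k-1}). \tag{3.7}$$

We next construct a feasible solution that nearly attains $\Lambda_d$. Let $\vartheta_0$ be a smooth probability density supported in $[0,1]$. Let $\vartheta$ be the $1$-periodization of $t\mapsto d\cdot\vartheta_0(d(t-\alpha))$. It has mean $1$, and the absolute values of its Fourier coefficients sum to $O(d)$. Set
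$$\Theta=\chi_0+\sum_j\chi_j\,\vartheta(\lambda_+S_j)\ \ge0 . \tag{3.8}$$
Expand $\vartheta-1$ in its Fourier series and apply Lemma 3.1(b). This shows that $\|\Pi_{2d}(\Theta-1)\|_2$ is negligible.

For $q\in\mathbb R[x]_d$ we have $\|q^2\|_2\le d^C\mu(q^2)$. So there is a negligible $o_d\ge0$ such that $\mu(q^2\Theta)\le(1+o_d)\mu(q^2)$ for all such $q$. The form
$$q\mapsto(1+o_d)^{-1}\int_{\mathbf K}q\,\Theta\,dx$$
is therefore feasible. For this form,
$$E(p)=\sum_j\lambda_+^{-k-1}\int_0^\infty t^k\,W_j(t/\lambda_+)\,(\vartheta(t)-1)\,dt+O(d^{-\infty}),$$
where $W_j$ is the density of Lemma 3.3 for $v=w_j$.

The function $\vartheta$ is an average of Dirac combs on $\alpha'+\mathbb Z$, with $\alpha'\in[\alpha,\alpha+1/d]$. For each comb, apply (2.1) with $N=k+2$ to $F(t)=t^kW_j(t/\lambda_+)$, using the fractional part of $\alpha'$ as offset. The derivatives of $F$ at $0$ of order below $k$ vanish, and $F^{(k)}(0)=k!\,W_j(0)$. Both $F^{(k+1)}(0)$ and $\int|F^{(k+2)}|$ are $O(1/(dr))$. Since $\bar b_{k+1}(\alpha')=b_{k+1}(\alpha)+O(1/d)$, the integral equals $c_kW_j(0)+O(\varepsilon)$.

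Thus this feasible form has $E(p)=\Lambda_d+O(\varepsilon d^{-k-1})$. Comparison with (3.7) proves (3.6) and the first equality in (3.5). The second follows from (3.3), the definition of $N_j$, and $\nabla g=u_j\nabla g_j$ on $F_j$. ∎

### 3.4. The optimal moments

**Theorem 3.6.** *Let Assumption 2.1 hold, and let $p=w\,(g_1\cdots g_m)^k$, where $k\geq0$ is an integer and $w\in\mathbb R[x]$ is positive on $\mathbf K$. Let $L_d$ be any optimal solution of $\mathrm Q_d$. Let $0<\eta<1/(2k+2)$; if $\mathbf B$ is a ball and $m=1$, any $0<\eta<1/2$ is allowed.*

(a) *If $k\not\equiv3\pmod4$, then for every $f\in\mathbb R[x]$,*
$$L_d(f)=\int_{\mathbf K}f\,dx+\frac{\pi\beta_k}d\int_{\partial\mathbf K}f\,d\sigma+O(d^{-1-\eta}).$$
*Among these $k$, the volume error is $o(1/d)$ if and only if $k\equiv1\pmod4$.*

(b) *If $k\equiv3\pmod4$ and $f\in\mathbb R[x]$ is positive on $\mathbf B$, then*
$$\Big|L_d(f)-\int_{\mathbf K}f\,dx\Big|\le\frac\pi{2d}\int_{\partial\mathbf K}f\,d\sigma+O(d^{-1-\eta}).$$

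*Proof.* Write $L=L_d$. By linearity we may assume that $f>0$ on $\mathbf B$. We treat the general case first. Since $G-1=Z+UV$,
$$E(\chi_jf)=\mu\big(\chi_jf(G-1_{t\ge0})\big)-L^c(\chi_jfG)-L(\chi_jfZ)-L(\chi_jfUV). \tag{3.9}$$
By (2.2), (3.3) and Lemma 3.3, the first terms on the right add up to
$$\frac{\pi\beta_k}{d}\int_{\partial\mathbf K} f\,d\sigma+\tilde O(\rho/d).$$
By Lemma 3.4 and (3.6), $E(\chi_0f)=\tilde O(\rho/d)$. It remains to bound the last three terms of (3.9). We omit negligible terms below.

For large $C$, both $\chi_jf$ and $\chi_j(C\rho^{-k}w_j-f)$ are squares of real elements of $\mathcal A(r)$. The functions $C(H-t^k)\pm Z$ and $C(H-t^k)-V^2$ have finitely many negative zeros, because $H,V\to0$ and $Z\to-1$ at $-\infty$. So Lemma 3.2 transfers the inequalities of Lemma 2.4:
$$0\le L^c(\chi_jfG)\le C\,L^c(\chi_jfH)\le C'\rho^{-k}s_j',$$
$$L(\chi_jfZ)\le C\,L\big(\chi_jf(H-t^k)\big)\le C'\rho^{-k}s_j,$$
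$$0\le L(\chi_jw_jV^2)\le Cs_j .$$
If $k\not\equiv3\pmod4$, the second line also holds with $-Z$ in place of $Z$. By (3.6), the right sides of the first two lines are $\tilde O(\rho^{-k}\varepsilon/d)=\tilde O(\rho/d)$.

The last term of (3.9) occurs only for $k\ge1$. The functions $\sqrt{\chi_jw_j}\,V$ and $\sqrt{\chi_j/w_j}\,fU$ are resolved, so Lemma 2.2(c) gives
$$|L(\chi_jfUV)|\le|L(\chi_jw_jV^2)|^{1/2}\;\mu\big(\chi_jf^2U^2/w_j\big)^{1/2}. \tag{3.10}$$
On $\operatorname{supp}\chi_j$ we have
$$U^2\le \frac{C}{1+d^2g_j^2},\qquad \frac1{w_j}\le \frac{C\rho^{1-k}}{u_j},\qquad g_i\ge c\rho\quad(i\ne j).$$
Integrating in local coordinates shows that the last integral in (3.10) is $O(d^{-1}\rho^{1-k}\log^nd)$. Hence (3.10) is $\tilde O\big((\varepsilon\rho^{1-k})^{1/2}/d\big)=\tilde O(\rho/d)$.

Now $\rho=d^{(\delta-1/2)/(k+1)}$, and $\delta$ is arbitrarily small. This proves (a), and also the lower bound in (b), where $\beta_k=-\frac12$.

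In the round case, $w_1\ge c$, and the sharper forms of (3.3) and Lemma 3.4 apply. Then (3.10) is $\tilde O(\sqrt\varepsilon/d)$, and all other remainders are $\tilde O(\varepsilon/d)$. Since $\varepsilon=O(d^{\delta-1})$, any $\eta<\frac12$ is allowed.

The upper bound in (b) holds for every feasible $L$. It follows from (3.7) and (3.3), applied with $k=0$ and $w=f$, because $c_0=\frac12$. ∎

## 4. Examples and discussion

### 4.1. Single interval

The example of [6, §4.1] is $\mathbf K=[0,\frac12]$ in $\mathbf B=[-1,1]$. Here $\sigma(\partial\mathbf K)=1+\sqrt3/2$. With moments up to degree $2d$, Theorem 3.6 gives a leading volume error of about $+2.931/d$ for $p\equiv1$ and about $-1.692/d$ for $p=g^2$. For $p=g$ the leading term is zero, and in one variable we can say more.

**Theorem 4.1.** *Let $\mathbf K=[a,b]\subset(-1,1)$ with $a<b$, let $m=1$, and let $p=g=(x-a)(b-x)$. For every polynomial $f$ and every $\delta'>0$, optimal solutions satisfy*
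$$L_d(f)=\int_a^bf\,dx+O(d^{-2+\delta'}).$$

*Proof.* Write $L=L_d$. By [6, §3.3], the dual of $\mathrm Q_d$ has an optimal solution, with no duality gap. This is a polynomial $h\in\mathbb R[x]_{2d}$ with $h\ge0$ on $\mathbb R$, $h\ge g$ on $\mathbf K$, and $\mu(h)=L(g)$.

We use the truncated Hausdorff and Hamburger theorems [13, Chs. 9–10]. On $\mathbb R[x]_{2d}$, the form $L$ is integration against a measure $\mu_1\ge0$ on $\mathbf K$. The form $L^c$ is integration against a finitely atomic measure $\mu_0\ge0$ on $\mathbb R$, plus a nonnegative multiple of the coefficient of $x^{2d}$.

Since $L^c(h)+L(h-g)=0$, we have $h=h'=0$ on $\operatorname{supp}\mu_0$ and $h=g$ on $\operatorname{supp}\mu_1$. The endpoints $a,b$ are not in $\operatorname{supp}\mu_1$, because a double zero of $h$ there would contradict $h\ge g$. So $h'=g'$ on $\operatorname{supp}\mu_1$. With $\nu=\mu_0+\mu_1$, it follows that
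$$\int vh'\,d\nu=\int vg'\,d\mu_1\qquad\text{for every continuous }v. \tag{4.1}$$

*Step 1: a bound for $h$ off the real line.* We are in the round case, so $r$ is an arbitrarily small constant. Legendre expansion gives $\|h\|_\infty\le Cd^2\mu(h)=O(d^2)$. With $\Theta$ from (3.8), the proof of Proposition 3.5 then gives
$$\mu\big((h-g_+)\Theta\big)=\mu(h)-\int_{\mathbf K}g\,\Theta\,dx+O(d^{-\infty})=\tilde O(d^{-3}).$$
The integrand is nonnegative, and $\Theta=1$ where $|g|\ge2r$. On that part of $\mathbf B$, the polynomial $q=\Pi_d(g\,\varphi(g/r))$ differs negligibly from $g_+$.

Consider the polynomial
$$Y(\zeta)=\zeta^{2d}\,(h-q)\big((\zeta+\zeta^{-1})/2\big).$$
On the unit circle, $|Y|=O(d^2)$. The integral of $|Y(e^{\mathrm i\theta})|$ over the set where $|g(\cos\theta)|\ge2r$ and $|\sin\theta|\ge r$ is $\tilde O(d^{-3})$. The rest of the circle has length $O(r)$.

Bound $\log|Y|$ by its Poisson integral, and apply Jensen's inequality on the first set. For $|\zeta|\le\frac12$ this gives $Y(\zeta)=\tilde O(d^{-3+Cr})$, where the $C$ in the exponent is independent of $r$. Choose $r$ and $\delta$ so that this is $O(d^{-3+\delta'})$.

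Let $z=(\zeta+\zeta^{-1})/2$. Then $T_{2d}(z)=\zeta^{-2d}(1+\zeta^{4d})/2$ and $q(z)=O(|\zeta|^{-d})$. The points $\pm\mathrm i,\pm2\mathrm i$ correspond to $|\zeta|<\frac12$. Near them, therefore, $h/T_{2d}=O(d^{-3+\delta'})$ and $T_{2d}'/T_{2d}=O(d)$. By Cauchy's estimate,
$$h'(z)/T_{2d}(z)=O(d^{-2+\delta'})\qquad(z=\pm\mathrm i,\pm2\mathrm i). \tag{4.2}$$

*Step 2: integration by parts.* Let
$$v(x)=\frac{(1-x^2)\,\ell(x)}{(x^2+1)(x^2+4)},$$
where $\ell$ is affine and chosen so that $vg'=f$ at $a$ and $b$. Removing the poles of $vh'$ gives
$$vh'=P+T_{2d}\sum_{z=\pm\mathrm i,\pm2\mathrm i}\frac{c_z}{x-z}.$$
Here $P$ is a polynomial of degree at most $2d-1$, and $c_z=O(d^{-2+\delta'})$ by (4.2).

The measures $\nu$ and $\mu$ agree on $P$. Also $|T_{2d}|\le T_{2d}+2$ on $\mathbb R$, and $\int(T_{2d}+2)\,d\nu\le\mu(T_{2d}+2)\le6$. Hence (4.1) gives
$$\int vg'\,d\mu_1=\mu(vh')+O(d^{-2+\delta'}).$$
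Since $v(\pm1)=0$ and $\mu(h-g_+)=O(d^{-2})$,
$$\mu(vh')=-\mu(v'h)=-\int_a^bv'g\,dx+O(d^{-2})=\int_a^bvg'\,dx+O(d^{-2}).$$
For a fixed smooth function $u$, the difference $L(u)-\int u\,d\mu_1$ is negligible by (P1) and (P2). Thus $E(vg')=O(d^{-2+\delta'})$.

Finally, $f-vg'=gu$ with $u$ smooth. For a large constant $M$, (3.5) with $w=M\pm u$ gives $E((M\pm u)g)\le Cd^{-2}$. Since $E(g)\ge0$, we obtain $E(gu)=O(d^{-2})$. ∎

**Remark 4.2.** The exponent $2$ cannot be improved locally uniformly in $\mathbf K$. Take $g=c-x^2$ with $0<c<1$. The dual solution satisfies $h\ge g$ on all of $\mathbb R$, so dropping the localizing constraint does not change $\max\mathrm Q_d$. The optimal value is therefore convex in $c$, with subgradient $L_d(1)$. By (3.5), in which the constant is $\frac1{24}$,
$$\int_{c'}^{c''}\big(L_d(1)-\operatorname{vol}(\mathbf K)\big)\,dc=\frac{\pi^2}{6d^2}\Big(\big[\sqrt c\,(1-c)\big]_{c'}^{c''}+o(1)\Big).$$
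So the volume error is not uniformly $o(d^{-2})$ on any interval of values of $c$.

### 4.2. Nearly optimal solutions

The proof of Theorem 3.6 uses optimality only through the inequality $L(p)\ge\max\mathrm Q_d-\tilde O(\varepsilon d^{-k-1})$. In particular, the theorem holds for feasible solutions computed to accuracy $O(d^{-k-2})$ in the objective.

For $k\equiv3\pmod4$, part (b) is the best possible statement under that inequality. In (3.8), the bump of $\vartheta$ may be placed just to the right or just to the left of the integers. Since $b_{k+1}(0)=b_{k+1}(1)$, both choices have the same objective value up to $O(\varepsilon d^{-k-1})$. By (2.1), their volume errors are $(\pm\frac\pi2+o(1))\,\sigma(\partial\mathbf K)/d$.

## 5. Concluding Remarks

For $k\not\equiv3\pmod4$, the first-order error in the volume depends on $p$ only through its order of vanishing on $\partial\mathbf K$. Neither the factor $w$ nor the sign of $p$ far from $\mathbf K$ affects it. The simplest objective with no first-order error is the product of the constraints. The objectives $1$ and $g^2$ bracket the volume for all large $d$, without any description of $\mathbf B\setminus\mathbf K$.

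Three questions remain open here. For $k\equiv3\pmod4$, we have not determined which bias the exact optimizers select. For $n\ge2$ and $p=g$, we prove the error bound $O(d^{-5/4+\delta})$, or $O(d^{-3/2+\delta})$ in the round case, while Theorem 4.1 suggests the order $d^{-2}$. Finally, Assumption 2.1 excludes singular examples such as the bean and the folium of [6].
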